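# The Number of Sample Means in the Domain of Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sample mean of unlabeled graphs is known to be unique when the data are concentrated or have generic real weights. Neither condition covers typical unweighted graphs. This contribution determines the limit law of the number of sample means of $N\ge3$ independent random graphs of order $n$ and density $\sqrt{\log n/n}\le p\le 1/2$. The mean is unique with high probability if and only if $np^2/\log n\to\infty$. In particular, almost every sample of $N$ simple graphs has exactly one mean. At the critical density, the number of means follows a logarithmic distribution. In addition, we derive a Gumbel law for the sample variation and find the order of noise at which the mean jumps to a distant graph.

## 1 Introduction

Means and medians of graphs serve as prototypes in structural pattern recognition [8,10] and as location parameters for populations of networks [11]. Since a mean is defined as a minimizer, the first question is whether it is unique. Two kinds of answers are known. The mean is unique if the data lie in a narrow cone or a small ball [9,11]. It is also unique for all data outside a Lebesgue null set, as shown by Jain and Obermayer [9] for two graphs and by Mixon, Needham and Willey [14] for samples of any size.

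Jain and Obermayer point out that the graphs of most applications lie in this null set. For unweighted graphs the obstacle is plain: superexponentially many alignments compete for polynomially many integer values.

This paper treats the discrete problem for Erdős–Rényi graphs and any fixed sample size $N\ge3$. We (1) locate the density at which uniqueness breaks down, (2) find the limit distribution of the number of means, (3) prove a limit theorem for the minimum of the Frechet function, and (4) determine how far apart distinct means are and how much noise they withstand.

The closest earlier results concern first-order asymptotics. Du, Gong and Huang [6] determine the maximum overlap of two independent random graphs up to a factor $1+o(1)$ on both sides of the window $p\asymp\sqrt{\log n/n}$, and they leave the window open. Vassaux and Massoulié [15] find the threshold for recovering a planted alignment of several Gaussian graphs. Counting means in the window requires the optimum to within a single edge.

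Our approach is to show that the best alignments behave like the top levels of Derrida's random energy model [4]. We use a truncated second moment, as in correlation testing [16], together with Gallager's fractional moment bound [7] and the spanning tree count of [15]. The local limit argument follows Dobrushin and Tirozzi [5]. Deriving a Poisson limit from invariance under noise is an idea of Liggett [12] and of Biskup and Louidor [1].

Section 2 represents graph samples and their alignments. Section 3 states the results and Section 4 concludes. The Appendix contains the proofs.

## 2 Representation of Graph Samples

As in [9], a graph of order $n$ is a point of the orbifold $\mathbb R^{n\times n}/S_n$, where $S_n$ permutes rows and columns simultaneously. The distance $d(X,X')$ is the least Frobenius distance between matrix representations of $X$ and $X'$.

Let $X_1,\dots,X_N$ be simple graphs on $[n]$. Put $D=\binom n2$ and $q=\binom N2$. A *site* is a pair $j=(a,e)$, where $a\in[N]$ and $e$ is a two-element subset of $[n]$. It is *present* if $e$ is an edge of $X_a$. We write $x_j$ for the indicator of this event and $m=\sum_jx_j$ for the total number of edges.

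An *alignment* is a tuple $\gamma=(\gamma_1,\dots,\gamma_N)\in S_n^N$ with $\gamma_1=\mathrm{id}$. There are $e^\Lambda$ alignments, where $\Lambda=(N-1)\log n!$. An alignment partitions the vertices into $n$ *blocks* $\{(a,\gamma_ai):a\in[N]\}$ and the sites into $D$ *columns* $\{(a,\gamma_ae):a\in[N]\}$. A *bond* of $\gamma$ is a pair of sites in one column. By $H(\gamma)$ we denote the number of bonds with both sites present, and by $M_\gamma$ the graph whose edge weights are the column averages.

For two alignments and $a\ne a'$, count the pairs consisting of a vertex of $X_a$ and a vertex of $X_{a'}$ that share a block in both alignments. The *overlap* $\mathrm{ov}(\gamma,\gamma')$ is the largest of these counts.

## 3 The Frechet Sample Mean

Throughout, $N\ge3$ is fixed and the graphs $X_a$ are independent with law $G(n,p)$. Since complementation is an isometry, we take $p=p(n)\le1/2$. We assume that
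$$np^2/\log n\to c\in(0,\infty].$$
An event holds *with high probability* (whp) if its probability tends to one as $n\to\infty$.

### 3.1 The Frechet Sample Mean Set

The *sample mean set* $\hat{\mathcal F}_N$ consists of all minimizers of $\hat F_N(Y)=\frac1N\sum_ad(X_a,Y)^2$. The minimum $\hat V$ is the *sample variation*. Exchanging the minimum over $Y$ with the minima over representations gives the known characterization [8,14]
$$\hat{\mathcal F}_N=\{M_\gamma:\gamma\text{ maximizes }H\},\qquad \hat V=\frac{2(N-1)m-4\max H}{N^2}.\tag{1}$$

### 3.2 Uniqueness of the Sample Mean

Let $g(z)=ze^z-e^z+1$. Define $b\ge0$ and $\theta$ by
$$g(b)=\frac4{Nc},\qquad \theta=\frac{4(N-1)}N\cdot\frac{(e^{b/2}-1)^2}{g(b)}.$$
Thus $b=0$ exactly if $c=\infty$. All expressions are extended to $b=0$ by continuity.

The derivatives of $g(z)$ and $(e^{z/2}-1)^2$ have the increasing ratio $z/(1-e^{-z/2})$. Hence $\theta$ increases with $c$ from $0$ to $2(N-1)/N$. Let $c_N$ be the value of $c$ at which $\theta=1$. These constants decrease with $N$, and $c_3\approx0.306$.

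**Theorem 1 (Number of Sample Means).** *Suppose that $c>c_N$. If $c=\infty$, then whp the optimal alignment and the sample mean are unique. If $c<\infty$, then*
$$\mathbb P\big(|\hat{\mathcal F}_N|=k\big)\to\frac{(1-e^{-b})^k}{kb}\qquad(k=1,2,\dots).$$

By passing to subsequences, we obtain the criterion stated in the abstract. For example, four random graphs of density $\sqrt{\log n/n}$ have $b=1$. Their mean is unique with limiting probability $1-1/e$. The logarithmic distribution is familiar, up to oscillating terms, from ties among independent geometric variables [2].

### 3.3 A Limit Theorem for the Sample Variation

Put $\eta_j=x_j-p$. For a single column, let $S=\sum_a\eta_a$ and $W=\sum_{a<a'}\eta_a\eta_{a'}$. We choose $f=e^{\beta W-\lambda S-\psi}$ such that
$$\mathbb Ef=1,\qquad \mathbb E[fS]=0,\qquad D\,\mathbb E[f\log f]=\Lambda.\tag{2}$$
The first two conditions determine $\psi$ and $\lambda$ from $\beta$, and $\beta$ is the least positive solution of the third. Let $\sigma^2$ be $D$ times the variance of $W$ under the density $f$. Let $L(\gamma)$ be the product of $f$ over the columns of $\gamma$. The *score* of $\gamma$ is
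$$Z(\gamma)=\log L(\gamma)-\Lambda+\log(\sqrt{2\pi}\,\beta\sigma).$$

The sum of $W$ over the columns of $\gamma$ is $W(\gamma)=H(\gamma)-(N-1)pm+qDp^2$. Therefore
$$Z(\gamma)=\beta\big(H(\gamma)-\zeta m\big)+\text{const},\qquad \zeta=(N-1)p+\lambda/\beta.\tag{3}$$
By (1), we have $\max Z=\frac14N^2\beta\,(V_n(m)-\hat V)$ for a deterministic affine function $V_n$.

Let $U$ be uniform on $[0,1]$. Define the measure $\iota=e^{-y}dy$ if $b=0$, and $\iota=\sum_{y\in b(U+\mathbb Z)}be^{-y}\delta_y$ if $b>0$.

**Theorem 2 (Limit Law of the Variation).** *If $c>c_N$, then $\sum_\gamma\delta_{Z(\gamma)}$ converges in distribution to a process that, given $\iota$, is Poisson with intensity $\iota$. Moreover,*
$$\frac{N^2\beta}{4}\big(V_n(m)-\hat V\big)\ \Rightarrow\ G+\log\frac b{1-e^{-b}}-bU,$$
*where $G$ is standard Gumbel and independent of $U$. If $c<c_N$, the left side tends to $-\infty$ in probability.*

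Thus $c_N$ is the exact boundary of this limit law. For $c=\infty$ the limit is Gumbel, and $\beta\sim\sqrt{8\log n/(Nn)}\,/\,(p(1-p))$.

### 3.4 Position and Stability of Sample Means

Let $X'$ be the sample obtained by redrawing each site independently with probability $r=r(n)$.

**Theorem 3.** *Suppose that $c>c_N$. Then whp the following holds:*

*(P₁) Any two distinct sample means have squared distance $(2/N+o(1))\hat V$.*

*(P₂) If $rn\log n\to0$, then $X$ and $X'$ have the same optimal alignments.*

*(P₃) If $rn\log n\to\infty$ and $r\to0$, then every mean of $X$ has squared distance $(2/N+o(1))\hat V$ from every mean of $X'$.*

By (P₁), tied means are separated by a constant fraction of the spread of the data. The transition between (P₂) and (P₃) occurs when order $np/\log n$ edges are changed, which is less than the degree of one vertex. So the mean is chaotic in the sense of [3], even where it is unique.

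## 4 Conclusion

For three or more unweighted random graphs, the sample mean is unique whp at all densities of larger order than $\sqrt{\log n/n}$. At that scale, ties between distant means appear with an explicit distribution. Both facts, the limit law of the variation, and the instability of the mean follow from one Poisson description of the best alignments. The argument needs $\theta>1$. It therefore does not count the means for $N=2$ or for $c\le c_N$.

## Appendix: Proofs

We write $\ell=\log n$, $v=p(1-p)$, $\rho=\beta p$ and $\phi(z)=e^z-1-z$. Constants $C$ do not depend on $n$.

A sum is *local* if each term shares sites with only $O(1)$ other terms. Such a sum splits into $O(1)$ sums of independent terms, so the Chernoff and Bernstein inequalities apply up to constants.

### A.1 Moment Expansions

**Lemma 1.** *For large $n$, system (2) has a solution. It satisfies $Nnv^2g(\beta)\sim4\ell$, $\beta\to b$, $\rho\asymp\sqrt{\ell/n}$, $\sigma\asymp np$ and $0\le\lambda=O(\beta\rho)$. For complex $|z|\le3\beta$,*
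$$\Psi(z):=\log\mathbb Ee^{zW-\lambda S}=qv^2\phi(z)+O(\rho^3),\qquad \mathbb E[\eta_1e^{zW-\lambda S}]=O(\rho^2).\tag{4}$$

*Proof.* Consider any $\beta>0$ with $\rho=O(\sqrt{\ell/n})$. Such $\beta$ is bounded. We have $\mathbb E\eta=0$, $\mathbb E\eta^2=v$, and $0\le\mathbb E\eta^k=v(1-O(kp))\le v$ for $k\ge3$.

Expand $e^{zW+hS}$, with $|h|\le\beta$, into products of factors $z\eta_a\eta_{a'}$ and $h\eta_a$. A monomial on $k$ sites has mean at most $p^k$. Its mean is zero unless every site occurs at least twice.

In $\mathbb E[\eta_1e^{zW+hS}]$, a nonzero term involving a second site needs at least two factors. So this mean equals $vh+O(vh^2)+O(\rho^2)$. It is nonnegative at $z=\beta$, $h=0$. Its root $h=-\lambda$ therefore satisfies $0\le\lambda=O(\beta\rho)$. The second part of (4) follows.

In $\mathbb Ee^{zW-\lambda S}$, the positive powers of one bond contribute $v^2\phi(z)+O(\rho^3)$. The other terms on one or two sites contribute $O(p\lambda^2+p^2\lambda\beta^2)=O(\rho^3)$. Terms on three or more sites need at least three factors and contribute $O(\rho^3)$. This proves (4).

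Cauchy's estimates give $\Psi'(\beta)\sim qv^2(e^\beta-1)$ and $\Psi''(\beta)\sim qv^2e^\beta$, as well as $\Psi'''(z)=O(p^2)$ for $|z|\le2\beta$. Hence $\mathbb E[f\log f]=\beta\Psi'(\beta)-\Psi(\beta)\sim qv^2g(\beta)$. The remaining claims follow from continuity and $g(\beta)\asymp\beta^2$. ∎

Next, consider functions
$$f_i=1+\sum_{\emptyset\ne T\subseteq V_i}a_{i,T}\prod_{j\in T}\eta_j,$$
where $|V_i|\le N$ and each site lies in $O(1)$ sets $V_i$. Assume that $|a_{i,T}|\le C\beta^{|T|/2}$ for all $T$, and that $|a_{i,T}|\le\epsilon_i\sqrt\beta$ for singletons $T$.

A *diagram* selects a nonempty set $T_i\subseteq V_i$ for some indices $i$, such that each covered site is covered at least twice. It is *connected* if the intersection graph of the selected sets is connected. At most $C^k$ connected diagrams on $k$ sites contain a given site.

**Lemma 2.** *Give a connected diagram on $k$ sites the weight $(C\rho)^k\prod_{|T_i|=1}\epsilon_i$. If $\Sigma$ is the total weight, then $|\mathbb E\prod_if_i-1|\le e^\Sigma-1$.*

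*Proof.* Expand the product. Only diagrams have nonzero mean, and the mean factors over connected components. A component on $k$ sites contributes at most $p^k\prod|a_{i,T_i}|$. This is at most its weight, because $2k\le\sum|T_i|\le Ck$. Now sum over all collections of components. ∎

We apply the lemma to exponentials as in Lemma 1, normalized to have mean one. Here $a_{i,T}=v^{-|T|}\mathbb E[f_i\prod_{j\in T}\eta_j]$. The bound $C\beta^{|T|/2}$ holds because at least $|T|/2$ factors are needed to cover $T$.

**Lemma 3.** *Let a simple graph of bounded degree on a set $V$ of sites carry real weights $z_{jj'}=O(\beta)$. Then*
$$\log\mathbb E\exp\Big(\sum z_{jj'}\eta_j\eta_{j'}-\lambda\sum_{j\in V}\eta_j\Big)\le v^2\sum\phi(z_{jj'})+O(\rho^3|V|).$$

*Proof.* Use one factor per edge and one per site. As in Lemma 1, their means have logarithms $v^2\phi(z_{jj'})+O(\rho^3)$ and $O(\rho^3)$, and $\epsilon_i=O(\rho)$. Since the graph is simple, a diagram on at most two sites selects at least two singletons. Thus $\Sigma=O(\rho^3|V|)$. ∎

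### A.2 One and Two Alignments

For alignments $\gamma,\gamma'$, let $B_2$ be the number of common bonds. Let $B_4$ be the number of 4-cycles whose edges are alternately bonds of $\gamma$ and of $\gamma'$. The pair is *generic* if $\mathrm{ov}\le n^{0.1}$, $B_2\le n^{0.7}$ and $B_4\le n^{1.3}$.

Apply Lemma 2 to the column factors of $L(\gamma)L(\gamma')$. Their singleton coefficients vanish by (2). A diagram without singletons consists of two partitions of its sites into sets of size at least two. If it has at most four sites, it contains a common bond or an alternating 4-cycle. Larger diagrams have total weight $O(n^2\rho^5)$. Hence
$$\mathbb E[L(\gamma)L(\gamma')]\le\exp\big(C\rho^2B_2+C\rho^4B_4+o(1)\big).\tag{5}$$

Fix $x>0$ and put $\sigma_0^2=NDv$. Call $m$ *typical* if $|m-NDp|\le x\sigma_0$. Given $m$, the scores lie in a translate $\mathbb L_m$ of $\beta\mathbb Z$. If $m$ is typical and $Z(\gamma)=O(1)$, then
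$$W(\gamma)=D\Psi'(\beta)+o(\sigma),\tag{6}$$
because $\ell+\lambda\sigma_0=o(\beta\sigma)$. Let $\mathbb Q$ be the law with density $L(\gamma)$. Under $\mathbb Q$, the columns of $\gamma$ are independent.

**Lemma 4.** *Uniformly over typical $m$, generic pairs, and $y,y'\in\mathbb L_m\cap[-x,x]$,*
$$e^\Lambda\,\mathbb P(Z(\gamma)=y\mid m)\sim\beta e^{-y},\qquad e^{2\Lambda}\,\mathbb P(Z(\gamma)=y,\,Z(\gamma')=y'\mid m)\sim\beta^2e^{-y-y'}.\tag{7}$$
*For typical $m$, every real $y$, and every event $\mathcal E$,*
$$e^\Lambda\,\mathbb P(Z(\gamma)\ge y,\ \mathcal E\mid m)\le n^2e^{-y}\,\mathbb Q(\mathcal E).\tag{8}$$
*If $\mathcal E$ depends on only $O(n)$ columns of $\gamma$, then $n^2$ can be replaced by $C$.*

*Proof.* We treat a generic pair. For one alignment, omit the factors of $\gamma'$.

*Central limit theorem.* Let $t,t'=O(1/\sigma)$ and $u=O(1/\sigma_0)$. We claim that
$$\mathbb E\big[L(\gamma)L(\gamma')e^{i(tW(\gamma)+t'W(\gamma')+u\sum_j\eta_j)}\big]\sim e^{D(\Psi(\beta+it)+\Psi(\beta+it')-2\Psi(\beta))}\,(\mathbb Ee^{iu\eta})^{ND}.$$
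Use Lemma 2 with one factor per column of each alignment and one per site. The second expression in (4) vanishes at $z=\beta$. By the Schwarz lemma, column factors therefore have $\epsilon_i=O(1/n)$. Site factors have $\epsilon_i=O(1/(n\sqrt\rho))$. The diagrams contribute as follows:

- Those without singletons contribute $o(1)$, as in (5).
- Those on one site include a column factor and contribute $O(\sqrt\rho)$.
- The others with at least two singletons contribute $O(\rho)$.
- Those with exactly one singleton either contain a common bond or have at least three sites. They contribute $O(\rho^2B_2+n\rho^{5/2})$.

This proves the claim, and in particular $\mathbb E[L(\gamma)L(\gamma')]\to1$. Let $\mathbb Q_2$ have density proportional to $L(\gamma)L(\gamma')$. Center $(W(\gamma),W(\gamma'),m)$ at $(D\Psi'(\beta),D\Psi'(\beta),NDp)$ and scale it by $(\sigma,\sigma,\sigma_0)$. Since $\Psi'''=O(p^2)$, the result is asymptotically standard normal under $\mathbb Q_2$.

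*Fourier bound.* For $(t,t',w)\in[-\pi,\pi]^3$, we show that
$$\big|\mathbb E_{\mathbb Q_2}e^{i(tH(\gamma)+t'H(\gamma')+wm)}\big|\le\exp\big(-D(p^2t^2+p^2t'^2+pw^2)/C\big).\tag{9}$$
The bonds of both alignments form a graph of bounded degree. Given all other sites, any bounded set of sites has a law within constant factors of the Bernoulli product law.

Choose $D/C$ disjoint, mutually nonadjacent bonds of $\gamma$ that are not bonds of $\gamma'$. Conditioning on all other sites makes them independent. The four states of such a bond have phases with alternating sum $t$. So some state differs in phase from $(0,0)$ by at least $|t|/3$ on the circle. This state has probability at least $p^2/C$, and $(0,0)$ has probability at least $1/C$. Each bond thus contributes a factor of modulus at most $1-p^2t^2/C$. The same argument applies to $t'$.

For $w$, choose $D/C$ sites with disjoint closed neighborhoods and condition on the rest. A chosen site with no present neighbor contributes at most $1-pw^2/C$. This situation has probability at least $1/C$, whatever the states of the other neighborhoods. The geometric mean of the three resulting bounds is (9).

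*Inversion.* The frequencies are related by $u=w+(N-1)p(t+t')$, so the right side of (9) may be written with $u$ in place of $w$. Fourier inversion and dominated convergence give a local limit theorem. By (6), the values in (7) have, jointly with $m$, the $\mathbb Q_2$-probability $(1+o(1))\mathbb P(m)/(2\pi\sigma^2)$. Since $e^\Lambda/L=\sqrt{2\pi}\beta\sigma e^{-Z}$, we obtain (7).

The same identity and $\mathbb P(m)\ge1/(Cn)$ give (8). Finally, the Fourier bound for $\mathbb Q$ survives conditioning on $O(n)$ columns. It bounds every conditional point probability of $(H(\gamma),m)$ by $C/(\sigma\sigma_0)$. Summing over $\mathbb L_m\cap[y,\infty)$ proves the last assertion. ∎

### A.3 The Best Alignments Are Isolated

**Lemma 5.** *Let $c>c_N$. Consider the alignments with score at least $-x$ that form a nongeneric pair with another such alignment. Given any typical $m$, their expected number is $o(1)$.*

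*Proof.* By symmetry, fix $\gamma=(\mathrm{id},\dots,\mathrm{id})$.

*Step 1: overlap at most $\delta n$.* As in (8), the expected number of such pairs is at most $n^3$ times the average over $\gamma'$ of $\mathbb E[L(\gamma)L(\gamma')]$, restricted to the pairs in question. By (5), this expectation is at most $\exp(C\ell\,\mathrm{ov}^2/n+C\ell^2)$.

Take the permutations $\gamma'_a$ independent and uniform, which gives a uniform system of blocks. Then $\mathbb P(\mathrm{ov}\ge k)\le q/k!$. If $\delta$ is a sufficiently small constant, the overlaps between $n^{0.1}$ and $\delta n$ contribute $o(1)$.

For smaller overlaps, common bonds and alternating 4-cycles correspond to vertex pairs fixed by a word
$$w=\gamma'_{a_2}\gamma_{a_1}'^{-1}\quad\text{or}\quad w=\gamma'_{a_4}\gamma_{a_3}'^{-1}\gamma'_{a_2}\gamma_{a_1}'^{-1},$$
where cyclically consecutive indices differ. Let $J$ be the largest number of fixed points of any $w^2$. Then $B_2\le q(\mathrm{ov}^2+J)$ and $B_4\le CJ^2$. So a nongeneric pair with $\mathrm{ov}\le n^{0.1}$ has $J>n^{0.6}$.

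The word $w^2$ is reduced. Each step of a trajectory therefore reveals a new random value, until a point repeats. Hence $w^2$ has $O(1)$ fixed points in expectation. Maurey's martingale inequality [13] states that a function of independent uniform permutations which changes by $O(1)$ under one transposition exceeds its mean by $s$ with probability at most $e^{-s^2/(Cn)}$. Thus $\mathbb P(J>n^{0.6})\le Ce^{-n^{0.2}/C}$, and these pairs also contribute $o(1)$.

*Step 2: a fractional moment.* By the last assertion of Lemma 4, the expected number of scores above $x'$ is at most $Ce^{-x'}$. It therefore suffices to exclude, for each fixed $K$, partners with overlap above $\delta n$ and $Z(\gamma')\ge Z(\gamma)-K$.

The blocks of $\gamma'$ divide each block of $\gamma$ into *parts*. Call this system of partitions the *cut* of $\gamma'$. Suppose that it divides $k\ge1$ blocks nontrivially, into $R\ge2k$ parts in total. Let $k_{aa'}$ be the number of blocks in which it separates $a$ from $a'$.

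Call a bond $\{(a,e),(a',e)\}$ *exposed* if $a$ and $a'$ are separated at an endpoint of $e$. Unexposed bonds are also bonds of $\gamma'$. Let $\mathcal B$ be the set of exposed bonds, and let $\mathcal B'$ be the set of bonds of $\gamma'$ other than the unexposed ones. Writing $W(\mathcal B)$ for the sum of $\eta_j\eta_{j'}$ over $\mathcal B$, we have
$$Z(\gamma')-Z(\gamma)=\beta\big(W(\mathcal B')-W(\mathcal B)\big).$$

The set $\mathcal B$ depends only on the cut, and $|\mathcal B'|=|\mathcal B|$. Both sets lie on the at most $kn$ columns that touch a divided block. A bond in both sets comes from a 2-cycle of some $\gamma'_{a'}\gamma_a'^{-1}$, so there are $O(k)$ of them. For $0\le z,z'\le\beta$, Lemma 3 and (4) give
$$\log\mathbb E_{\mathbb Q}e^{-zW(\mathcal B)+z'W(\mathcal B')}\le v^2|\mathcal B|\big(\phi(\beta-z)-\phi(\beta)+\phi(z')\big)+o(k\ell).$$

Fix a cut shared by $\mathcal N$ alignments. Let $\mathcal E$ be the event that one of them has $Z(\gamma')\ge Z(\gamma)-K$. For $0<s\le1$, put $t=1/(1+s)$, $z'=t\beta$ and $z=st\beta$. The inequalities of Markov and Hölder yield
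$$\mathbb Q(\mathcal E)\le e^K\,\mathbb E_{\mathbb Q}\Big(\sum_{\gamma'}e^{z'(W(\mathcal B')-W(\mathcal B))}\Big)^s\le e^K\big(\mathbb E_{\mathbb Q}e^{-zW(\mathcal B)}\big)^{1-s}\Big(\sum_{\gamma'}\mathbb E_{\mathbb Q}e^{-zW(\mathcal B)+z'W(\mathcal B')}\Big)^s.$$
Consequently,
$$\mathbb Q(\mathcal E)\le\mathcal N^s\exp\Big(-\frac s{1+s}\,\Theta(t)\,v^2|\mathcal B|+o(k\ell)\Big),\tag{10}$$
where
$$\Theta(t)=\frac{\phi(\beta)-\phi(t\beta)/t}{1-t}=\sum_{i\ge2}\frac{\beta^i}{i!}(1+t+\dots+t^{i-2}).$$
The function $\Theta$ is increasing, with $\Theta(1/2)=2(e^{\beta/2}-1)^2$ and $\Theta(1)=g(\beta)$.

*Step 3: $k\le\varepsilon n$.* Exactly $k$ of the $R$ parts contain a vertex of $X_1$, and every other part joins one of them. Hence $\mathcal N\le k^{R-k}$. A part of size $i$ is separated from the rest of its block by $i(N-i)\ge N-1$ pairs. Therefore
$$|\mathcal B|\ge(n-k)\sum_{a<a'}k_{aa'}\ge(n-k)(N-1)R/2.$$
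Choose $s=k/(R-k)$. Then $s/(1+s)=k/R$ and $t\ge1/2$, so (10) gives
$$\mathbb Q(\mathcal E)\le k^k\,n^{-k((1-\varepsilon)\theta-o(1))}.$$

There are at most $\binom nkC^k$ cuts. Since $\theta>1$, we can fix $\varepsilon$ so small that their total probability is at most $n^{-\varepsilon k}$. Apply (8) with the factor $n^2$ for $k>3/\varepsilon$. For $k\le3/\varepsilon$, apply it cut by cut with the factor $C$. The total is $o(1)$.

*Step 4: $k>\varepsilon n$ and overlap above $\delta n$.* Put $\alpha_{aa'}=1-k_{aa'}/n$. Then $\max\alpha\ge\delta$ and $\min\alpha\le1-\varepsilon/q$. Bars denote averages over all pairs $a<a'$. Let $\alpha^*$ be the largest average of $\alpha$ over a spanning tree on $[N]$.

We have $\alpha^*\ge\overline\alpha\ge\overline{\alpha^2}$. Equality throughout would force all values of $\alpha$ to be equal and to lie in $\{0,1\}$, which is excluded. By compactness, $\alpha^*-\overline{\alpha^2}\ge1/C$.

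An alignment is determined by its relative permutations along a spanning tree. Hence $\log\mathcal N\le(N-1)n\ell(1-\alpha^*)$. On the other hand,
$$g(\beta)v^2|\mathcal B|=(N-1)n\ell\big(1-\overline{\alpha^2}+o(1)\big).$$
Since $t\Theta(t)=(1-O(s))g(\beta)$, a small fixed $s$ in (10) gives $\mathbb Q(\mathcal E)\le e^{-n\ell/C}$. There are at most $C^n$ cuts, so (8) completes the proof. ∎

### A.4 The Effect of Noise

Let $Z'$ denote the scores of the redrawn sample $X'$. For $\tau\ge0$, define a random variable $\xi_\tau$ as follows. If $b=0$, it is normal with mean $-2\tau$ and variance $4\tau$. If $b>0$, then $\xi_\tau=b(P_+-P_-)$, where $P_+$ and $P_-$ are independent Poisson variables with means $2\tau/b^2$ and $2\tau e^b/b^2$. In both cases $\mathbb Ee^{\xi_\tau}=1$.

**Lemma 6.** *Let $c>c_N$ and $rqDv^2\beta^2\to\tau<\infty$. Conditionally on $X$, the increments $Z'(\gamma)-Z(\gamma)$ of the alignments with $|Z(\gamma)|\le x$ are asymptotically independent copies of $\xi_\tau$, in probability.*

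*Proof.* By Lemmas 4 and 5, we may assume that $m-NDp=O(\sigma_0)$, that these alignments are bounded in number, and that they are pairwise generic. Since $Dr^2\to0$, whp none of their columns contains two redrawn sites. Site $j$ flips with probability $r|\eta_j|$. Moreover, $m'-m$ has conditional mean $O(r\sigma_0)$ and variance $O(rDp)$.

*Case $b=0$.* Here $\lambda(m'-m)\to0$ in probability. Up to this term, the increment is $\beta\sum_j(\eta'_j-\eta_j)S_j^\gamma$, where $S_j^\gamma$ is the sum of $\eta$ over the other sites in the column of $j$. The summands are independent and of size $O(\beta)=o(1)$. By (6), the sum has mean $-2r\beta W(\gamma)\to-2\tau$.

The local sum $\sum_j|\eta_j|S_j^\gamma S_j^{\gamma'}$ has expectation $4v^2B_2$, where $B_2=qD$ if $\gamma=\gamma'$. Its terms are bounded and have variance $O(p^2)$. Since $Dp^2/\Lambda\to\infty$, Bernstein's inequality shows that whp its deviation is $o(Dp^2)$ for all pairs simultaneously. The conditional covariances equal $r\beta^2$ times these sums, up to $o(1)$. So the covariance matrix tends to $4\tau$ times the identity, and Lindeberg's theorem applies.

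*Case $b>0$.* Here $p\asymp\sqrt{\ell/n}$ and $\zeta(m'-m)\to0$ in probability. By (3), it suffices to follow $H$.

In the bond graph of a pair of alignments, let $T_2$ count the sites with at least two present neighbors. Let $T_3$ count those among them that are present themselves. These are local sums with means $O(n\ell)$ and $n^{1/2+o(1)}$. Chernoff's inequality gives $T_2\le n\ell^2$ and $T_3\le n\sqrt\ell$, except with probability $e^{-n\ell^{3/2}/C}$. So whp both bounds hold for all pairs.

The expected number of flips that affect two of our alignments, or change one value of $H$ by more than one, is then $O(r(pT_2+T_3+B_2))=o(1)$. By (6), we have $H(\gamma)\sim qDp^2e^b$. The expected numbers of flips that raise and lower $H(\gamma)$ by one are
$$rp\big((N-1)m-O(H(\gamma))\big)\to\frac{2\tau}{b^2},\qquad r(1-p)\big(2H(\gamma)-O(T_3)\big)\to\frac{2\tau e^b}{b^2}.$$
The Poisson limit theorem for independent rare events proves the claim. ∎

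### A.5 Proof of Theorem 2

*The case $c>c_N$.* Put $\iota_n=\sum_{y\in\mathbb L_m}\beta e^{-y}\delta_y$. Then $\iota_n\Rightarrow\iota$. This is clear for $b=0$. For $b>0$, Lemma 1 gives $\zeta\asymp p\to0$. Hence $|\mathbb Ee^{2\pi ik\zeta m}|\le e^{-Dp^3/C}\to0$ for each integer $k\ne0$, so $\zeta m$ is asymptotically uniform modulo one.

Retain the alignments with score at least $-x$ that form generic pairs with all other such alignments. Retain none if $m$ is not typical. The errors in (7) and Lemma 5 vanish for every fixed $x$. They therefore still vanish if $x\to\infty$ slowly enough, and we make this choice.

Let $\Xi$ be the point process of the retained scores. Whp it agrees with the full process on any fixed compact set. For continuous $u\ge0$ with compact support, (7) and Lemma 5 give
$$\mathbb E\,\Xi(u)\to\mathbb E\,\iota(u),\qquad \mathbb E\big(\Xi(u)-\iota_n(u)\big)^2\le\mathbb E\,\iota(u^2)+o(1).\tag{11}$$

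Fix such a function with $u\le1$, and put $u_\tau(y)=\mathbb Eu(y+\xi_\tau)$. We have $\iota(u_\tau)=\iota(u)$, because $\mathbb Ee^{\xi_\tau}=1$ and translation by $\xi_\tau$ preserves the support of $\iota$. Also $\|u_\tau\|_\infty\to0$ as $\tau\to\infty$.

Let $0\le\chi\le1$ be continuous with compact support. Redraw the sample as in Lemma 6, and let $\Xi'$ be the retained process of $X'$. Put
$$A=\sum_{\gamma\text{ retained for }X}u(Z'(\gamma))\,\chi(Z(\gamma)).$$
Whp $A\le\Xi'(u)$, and $A$ is bounded in $L^2$ by (11). Since $X'$ has the same law as $X$, Lemma 6 and (11) imply
$$\mathbb E|\Xi'(u)-A|\to\mathbb E\,\iota\big(u_\tau(1-\chi)\big).$$

Up to this error and $o(1)$, the generating functional $\mathbb E\prod_\gamma(1-u(Z'(\gamma)))$ therefore equals
$$\mathbb E\prod_{\gamma\text{ retained for }X}\big(1-(u_\tau\chi)(Z(\gamma))\big).$$
Here we used the independence in Lemma 6. For numbers $a_i\in[0,1]$, we have $|\prod(1-a_i)-e^{-\sum a_i}|\le\sum a_i^2$. By (11), the last display thus equals
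$$\mathbb Ee^{-\iota(u_\tau\chi)}+O\big(\|u_\tau\|_\infty^{1/2}\big)+o(1),$$
with a constant independent of $\chi$ and $\tau$. Let $n\to\infty$, then $\chi\uparrow1$, and then $\tau\to\infty$. The generating functional converges to $\mathbb Ee^{-\iota(u)}$. This is the asserted Poisson limit.

By the last assertion of Lemma 4, $\max Z$ is bounded above in probability. It therefore converges to the highest point of the limit process. For $b=0$, this point is Gumbel. For $b>0$ and $y$ on the lattice, $\iota[y,\infty)=be^{-y}/(1-e^{-b})$. So the highest point has the law of $G+\log(b/(1-e^{-b}))$, rounded down to an independent, uniformly shifted lattice. The rounding error is uniform on $[0,b]$ and independent of $G$.

*The case $c<c_N$.* By (8), it suffices to show that $\gamma=(\mathrm{id},\dots,\mathrm{id})$ is optimal with $\mathbb Q$-probability $O(n^{-3})$.

Put $\omega=(N-1)c$ and $y=\omega e^{b/2}$. Let $I_0$ and $I_1$ be the Poisson rates $y\log(y/\mu)-y+\mu$ at $\mu=\omega$ and $\mu=\omega e^b$. Then $I_0+I_1=\theta<1$. Fix $0<\varepsilon<1-\theta$ and a set $I$ of $\lfloor n^{1-\varepsilon}\rfloor$ vertices, with complement $O$.

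For $i\in I$, let $A_i$ be its neighborhood in $O$ in the graph $X_N$. Let $A_i'$ be the union of its neighborhoods in $O$ in the other graphs. Let $h_i$ count the bonds with both sites present that contain a site $(N,e)$ with $i\in e$. Transposing $i$ and $i'$ in $X_N$ increases $H$ by at least
$$|A_i\cap A'_{i'}|+|A_{i'}\cap A_i'|-h_i-h_{i'}.$$

With probability $1-O(n^{-3})$, the columns inside $I$ contribute at most a constant $K$ to every $h_i$. Call $i$ *weak* if the other columns contribute less than $y\ell-K$, and if $|A_i|$ and $|A_i'|$ lie within factors $1\pm1/\ell$ of $np$ and $(N-1)np$.

A column contributes one with probability $(1+o(1))\omega e^b\ell/n$, and more than one with probability $O(p^3)$. The size conditions fail with superpolynomially small probability. By Stirling's formula, the vertices of $I$ are therefore weak independently with probability $n^{-I_1+o(1)}$. With probability $1-O(n^{-3})$, there are $n^{1-\varepsilon-I_1+o(1)}$ weak vertices.

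For each weak $i$, trim $A_i$ and $A_i'$ at random to disjoint sets of fixed sizes, asymptotic to $np$ and $(N-1)np$. By symmetry, the trimmed pairs are independent and uniformly placed in $O$. For two weak vertices, the hypergeometric formula shows that both intersections above reach $y\ell$ with probability at least $n^{-2I_0-o(1)}$. By symmetry again, these events are pairwise independent.

Divide the weak vertices into $\lceil\ell^2\rceil$ groups of nearly equal size. Since $1-\varepsilon-I_1>I_0$, Chebyshev's inequality shows that each group contains such a pair with probability at least $1/2$. The groups are independent. Hence an improving transposition exists with probability $1-O(n^{-3})$. ∎

### A.6 Proofs of Theorems 1 and 3

**Lemma 7.** *Whp $\hat V\sim(N-1)n^2v/N$ and, uniformly over all pairs of alignments,*
$$d(M_\gamma,M_{\gamma'})^2=\big(2/N+O(\mathrm{ov}(\gamma,\gamma')/n)+o(1)\big)\hat V.$$

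*Proof.* We have $Dp/\Lambda\to\infty$. Bernstein's inequality for local sums therefore gives, whp and uniformly in $a,a'\in[N]$ and $w\in S_n$,
$$\sum_e\eta_{a,e}\,\eta_{a',we}=Dv\big(\mathbf 1_{a=a'}(\mathrm{fix}(w)/n)^2+o(1)\big),$$
where $\mathrm{fix}$ counts fixed points. Expanding squares gives the formula for $\hat V$.

Relabel $M_{\gamma'}$ by $w\in S_n$, and let $\alpha_a$ be the fraction of points fixed by $\gamma_a^{-1}\gamma_a'w$. The squared distance between the two matrices is
$$\frac{4Dv}{N^2}\Big(N-\sum_a\alpha_a^2+o(1)\Big).$$
Any two of the fixed point sets meet in at most $\mathrm{ov}(\gamma,\gamma')$ points. Hence $\sum\alpha_a^2\le\sum\alpha_a\le1+q\,\mathrm{ov}/n$. For $w=\mathrm{id}$, we have $\alpha_1=1$. The claim follows. ∎

*Proof of Theorem 1 and (P₁).* By Theorem 2 and Lemma 5, whp the optimal alignments are pairwise generic. Lemma 7 shows that their averages are distinct and proves (P₁). By (1), the number of means is then the multiplicity of the highest score.

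For $b=0$, the limit process is simple, so whp this multiplicity is one. For $b>0$, distinct scores differ by at least $\beta\to b$. The multiplicity therefore converges to that of the highest limit point. Averaging over the lattice shift, the latter equals $k$ with probability
$$\frac1b\int_{\mathbb R}\frac{(be^{-y})^k}{k!}\exp\Big(-\frac{be^{-y}}{1-e^{-b}}\Big)\,dy=\frac{(1-e^{-b})^k}{kb}.\qquad∎$$

*Proof of (P₂).* Recall that $Dv^2\beta^2\asymp n\ell$. Apply Lemma 6 with $\tau=0$ to both $(X,X')$ and $(X',X)$. The score of every alignment that is optimal for either sample changes by $o(1)$. By Theorem 2, the gap between the two highest distinct scores is bounded away from zero in probability in both samples. Hence whp the optimal alignments coincide. ∎

*Proof of (P₃).* Encode an alignment by the indicator vector of the $qn$ vertex pairs that share a block. Let $\Phi(X)$ be the average of these vectors over the optimal alignments. Expanding in the orthogonal basis of products of the $\eta_j$ gives
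$$\mathbb E\langle\Phi(X),\Phi(X')\rangle=\sum_k(1-r)^k\|\Phi_k\|_2^2,$$
where $\Phi_k$ is the component of degree $k$. This quantity is nonincreasing in $r$.

First take $r$ as in Lemma 6 with $\tau$ fixed. The new scores of the old optima are bounded in probability. Also $\xi_\tau\to-\infty$ in probability as $\tau\to\infty$. So, outside an event whose limiting probability vanishes as $\tau\to\infty$, no old optimum remains optimal. Lemma 5, applied to $X'$, then shows that old and new optima form generic pairs.

By monotonicity, the expectation above is $o(n)$ whenever $rn\ell\to\infty$. The numbers of optima are bounded in probability. Hence whp every old optimum has overlap $o(n)$ with every new one. Finally, since $r\to0$, redrawing moves each average $M_\gamma$ by a squared distance $o(n^2v)$. Lemma 7 completes the proof. ∎
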